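\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pull}{\ensuremath{\mathcal{PULL}}}
\newcommand{\push}{\ensuremath{\mathcal{PUSH}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\title{Limits for Rumor Spreading when agents can be told apart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noisy \pull{} model, $s$ sources must inform a population of $n$ agents, each of which observes the noisy message of one random agent per round. For one source and constant noise, Boczkowski, Feinerman, Korman and Natale stated a lower bound of $\Omega(n)$ rounds, even when an observation reveals the identity of the observed agent. Their proof treats only anonymous observations.

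We extend their bound to observations that reveal one of $L$ equally frequent labels. For a fixed noise matrix with positive entries and two distinct rows, and for $s\le n/100$, order $\frac nL\log(1+L/s^2)$ rounds are necessary, and they suffice up to an additive $O(L\log n)$. In particular, with full identities $O(\sqrt n\log n)$ rounds suffice, so the linear bound fails in that setting.

We then prove that, even with full identities, $(n/s^2)^{1/27}$ rounds are necessary, up to logarithmic factors. This establishes the exponential separation between noisy \push{} and noisy \pull{} in the model for which it was originally claimed. The exact exponent with full identities remains open.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

When messages are reliable, random meetings carry a rumor through a population of size $n$ in $O(\log n)$ rounds \cite{KSSV}. Boczkowski, Feinerman, Korman and Natale \cite{BFKN} asked what remains of this speed when agents only observe one another, and any message is perceived as any given message with probability at least $\delta$. Their main theorem says that, with $s$ sources and $k$ observations per agent per round, the time needed is
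\begin{equation}\label{eq:old}
\Omega\left(\frac{n\delta}{ks^2(1-2\delta)^2}\right).
\end{equation}

The theorem is stated for a model in which an observer learns, without error, whom it has observed \cite[Sections 1.2 and 2.4]{BFKN}. In the proof, however, an observation is just a noisy symbol, and the identity is left out \cite[Section 3.2]{BFKN}. The argument therefore covers anonymous observations only.

Recognizing individuals gives no control over meetings, so one might expect it to be useless. We show that it helps, that it invalidates \eqref{eq:old}, and that it nevertheless gives at most a polynomial speed-up.

\subsection{The problem}

We give a short description here and the formal one in Section~\ref{sec:model}. Among $n$ agents, $s$ randomly chosen \emph{sources} know a bit, the \emph{correct opinion}. Throughout, $1\le s\le n/100$. In each round of the parallel-$\pull(k)$ model, every agent displays a message from an alphabet $\Sigma$ and observes $k$ random agents. Message $m$ is received as $y$ with probability $P_{m,y}$. The noise is \emph{$\delta$-uniform} if all entries of $P$ are at least $\delta$.

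The agents are divided evenly into $L$ classes, and an observation reliably reveals the class, or \emph{label}, of the observed agent. Thus $L=1$ means anonymous observations and $L=n$ means \emph{full identities}. A protocol converges once one prescribed non-source agent is correct with probability at least $2/3$.

\subsection{Our contributions}

\subsubsection{Theoretical results}

For a matrix $P$ with positive entries, let
\[
\chi=\max_{m,m',m''\in\Sigma}\ \sum_{y\in\Sigma}\frac{(P_{m,y}-P_{m',y})^2}{P_{m'',y}}.
\]
Under $\delta$-uniform noise, each row is the constant vector $\delta$ plus $(1-|\Sigma|\delta)$ times a probability vector. Hence $\chi\le 2(1-|\Sigma|\delta)^2/\delta$.

\begin{theorem}\label{thm:labels}
If $P$ has positive entries, every protocol in parallel-$\pull(k)$ with $L$ labels needs
\[
\Omega\left(\frac{n}{k\chi L}\,\log\Big(1+\frac{L}{s^2}\Big)\right)
\]
rounds to converge. The implied constant is absolute.
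\end{theorem}

For $L\le s^2$ this is $\Omega(n/(k\chi s^2))$. It contains the anonymous case of \eqref{eq:old}, and shows that this bound survives up to $s^2$ labels. The next theorem shows that the decay beyond that point is real.

\begin{theorem}\label{thm:upper}
Fix a matrix $P$ with two distinct rows. For large $n$, there is a protocol in parallel-$\pull(k)$ with $L$ labels that makes all agents correct, with probability at least $0.9$, within
\[
O\left(\frac{n}{kL}\,\log\Big(1+\frac{L}{s^2}\Big)+L\log n\right)
\]
rounds. The implied constant depends only on $P$.
\end{theorem}

For example, let $P$ be fixed and satisfy both hypotheses, and let $k=s=1$. The optimal time is then $\Theta(n\log(2L)/L)$ for every $L\le\sqrt n$. Agents with full identities can use the identity modulo $\lfloor\sqrt n\rfloor$ as a label and finish in $O(\sqrt n\log n)$ rounds. So \eqref{eq:old} is false with full identities.

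At $L=n$, Theorem~\ref{thm:labels} gives only a logarithmic bound. Our main technical result gives a polynomial one.

\begin{theorem}\label{thm:ids}
For every fixed $\delta>0$ there is a constant $C$ such that the following holds for large $n$. With full identities and $\delta$-uniform noise, every protocol in parallel-$\pull(k)$ needs at least
\[
\frac{(n/s^2)^{1/27}}{k(\ln n)^{C}}
\]
rounds to converge. This holds even if all agents know who the sources are.
\end{theorem}

To our knowledge, no superlogarithmic lower bound had been proved for this problem with full identities and constant noise.

\subsubsection{Separation between \push{} and \pull}

With one source and constant binary symmetric noise, the \push{} model admits an $O(\log n)$-round protocol \cite{FHK}. Theorem~\ref{thm:ids} therefore proves the exponential separation announced in \cite{BFKN}, with identities included.

Identities also do not move the threshold for fast spreading. Let $k=1$, and fix a positive matrix $P$ with two distinct rows. By Theorem~\ref{thm:ids} and the case $L=1$ of Theorem~\ref{thm:upper}, polylogarithmic time is achievable if and only if $s\ge\sqrt n/\mathrm{polylog}\,n$, with or without identities.

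\subsubsection{Generalizations and limitations}

Theorem~\ref{thm:labels} extends to the sequential and broadcast models of \cite{BFKN} (Theorem~\ref{thm:samples}). Theorem~\ref{thm:ids} is proved only for the parallel model. We do not treat the relaxed noise criterion of \cite{BFKN}, which permits zero entries.

For full identities our bounds do not match. With $k=s=1$ the exponent of $n$ lies between $1/27$ and $1/2$. We have not optimized the former, and we conjecture that the latter is correct when the source's location is unknown.

\subsection{Related work}

The journal version \cite{BNFK} of \cite{BFKN} has $1-|\Sigma|\delta$ in place of $1-2\delta$. Theorem~\ref{thm:labels} contains the anonymous case of that bound too. For one source and binary symmetric noise, Clementi et al.\ \cite{CGNPST} gave an $O(n\log n)$-round protocol. They also adapted the argument of \cite{BFKN} to obtain a matching bound for success with high probability. D'Archivio et al.\ \cite{DKNV} matched the lower bound up to a logarithmic factor for a wide range of $k$, $s$ and $\delta$. These protocols do not use identities. Ours applies their scheme of listening and then amplifying to each class separately. The amplification by majorities goes back to \cite{FHK}.

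The proof of Theorem~\ref{thm:labels} combines the hypothesis testing viewpoint of \cite{BFKN} with the second moment method of sparse signal detection, where the rate $\log(1+L/s^2)$ is well known \cite{Baraud,CCT}.

The proof of Theorem~\ref{thm:ids} adapts Lindeberg's replacement method (see \cite{Chatterjee}) to agents that react to one another. It borrows two further ideas. Lemma~\ref{lem:bessel} is a Bessel-type bound of the kind used for estimation under communication constraints \cite{HOW}. Letting a small sample stand in for a whole population is familiar from private data release \cite{BLR}.

\section{Formal description of the models}\label{sec:model}

\subsection{Initial configuration}
The agents are $[n]=\{1,\dots,n\}$. The set $S$ of sources is a uniform subset of size $s$, and the correct opinion $\eta$ is an independent fair bit. Agent $v$ has label $\ell(v)=v\bmod L$, where $1\le L\le n$. The size $n_\ell$ of class $\ell$ thus lies between $n/(2L)$ and $2n/L$.

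\subsection{Noisy observations and interaction patterns}
An \emph{observation} picks a uniform agent $v\in[n]$. If $v$ displays $m$, it returns $(\ell(v),y)$ with probability $P_{m,y}$. Each observation uses fresh randomness.

In parallel-$\pull(k)$, every agent makes $k$ observations per round, and messages change only between rounds. In sequential-\pull, one random agent makes an observation at each step. In broadcast-\pull, one observation per step is given to all agents.

\subsection{Considered algorithms and convergence}
Agents have unlimited memory and computing power, a common clock and a shared random string. They know their own identity and all parameters. Sources also know $S$ and $\eta$. For lower bounds, all private coins may be included in the shared string. Once this string, $S$ and $\eta$ are fixed, each agent runs a deterministic \emph{program} that maps its past observations to its next message.

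As in \cite{BFKN}, a protocol has \emph{converged} at a given time if some prescribed agent, conditioned on not being a source, then holds opinion $\eta$ with probability at least $2/3$.

We write $TV$ for total variation distance and use two standard facts. If the laws of the data under $\eta=0$ and $\eta=1$ are at distance $\epsilon$, no guess is correct with probability above $(1+\epsilon)/2$. If $R=d\PP/d\QQ$, then $TV(\PP,\QQ)\le\frac12(\E_\QQ R^2-1)^{1/2}$.

\section{The lower bounds}

Section~\ref{sec:labels} treats labels. Section~\ref{sec:reduce} reduces Theorem~\ref{thm:ids} to a statement about arbitrary programs, which is proved in Section~\ref{sec:proof}.

\subsection{Labels and hypothesis testing}\label{sec:labels}

A round of parallel-$\pull(k)$ consists of $kn$ observations, so Theorem~\ref{thm:labels} follows from the next result.

\begin{theorem}\label{thm:samples}
Let $P$ have positive entries, and let $c=10^{-4}$. In each of the three interaction patterns, convergence requires a total of at least $\frac{c\,n^2}{2\chi L}\ln(1+L/s^2)$ observations.
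\end{theorem}

\begin{proof}
Suppose that the number $N$ of observations is smaller, and put $\theta=2NL\chi/n^2$. Then $e^\theta-1\le(1+L/s^2)^c-1\le cL/s^2$.

Fix the shared string and the sequence of observers, and consider the transcript of all $N$ observations. Let $\QQ$ be its law when every agent runs its non-source program. Fix $\eta$, and let $R_S$ be the density with respect to $\QQ$ of its law when the source set is $S$. For source sets $S,S'$, let $s_\ell,s'_\ell$ be their numbers of elements in class $\ell$.

A prefix of the transcript determines the message $m_v$ that each agent $v$ would display as a non-source. It also determines the message $m_v^S$ that $v\in S$ would display as a source. Under $\QQ$ the next observation has law $q(\ell,y)=\frac1n\sum_{\ell(v)=\ell}P_{m_v,y}$. With source set $S$ it has law $q+\Delta_S$, where
\[
\Delta_S(\ell,y)=\frac1n\sum_{v\in S,\ \ell(v)=\ell}\big(P_{m_v^S,y}-P_{m_v,y}\big).
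\]
By convexity, the sum defining $\chi$ is still at most $\chi$ when its denominator is an average of rows. The Cauchy--Schwarz inequality then gives
\[
\sum_{\ell,y}\frac{(q+\Delta_S)(q+\Delta_{S'})}{q}
=1+\sum_{\ell,y}\frac{\Delta_S\Delta_{S'}}{q}
\le1+\chi\sum_\ell\frac{s_\ell s'_\ell}{n\,n_\ell}.
\]
This holds for every prefix, so $\E_\QQ[R_SR_{S'}]\le\exp(\theta\sum_\ell s_\ell s'_\ell)$.

We use Hoeffding's comparison with sampling with replacement \cite[Theorem 4]{Hoeffding}: for any reals $c_v$,
\[
\E\exp\Big(\sum_{v\in S}c_v\Big)\le\Big(\frac1n\sum_ve^{c_v}\Big)^s.
\]
It gives $\E e^{\theta s_\ell}\le(1+2c/s^2)^s\le1+4c/s$. Let $W(S)=\sum_\ell(e^{\theta s_\ell}-1)$, and call $S$ \emph{good} if $W(S)\le40cL/s$. By Markov's inequality, $S$ is good with probability at least $0.9$. For good $S$ and uniform $S'$, the same comparison gives
\[
\E_{S'}\exp\Big(\theta\sum_\ell s_\ell s'_\ell\Big)\le\big(1+2W(S)/L\big)^s\le e^{80c}.
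\]
Hence the average $\bar R$ of $R_S$ over good sets satisfies $\E_\QQ\bar R^2-1\le(e^{80c}-1)/0.9<0.01$.

For each $\eta$, the law of the transcript with uniform $S$ is therefore within $0.1+0.05$ of $\QQ$. No function of the transcript guesses $\eta$ with probability above $0.65$. But if the protocol had converged, the non-source output rule of the prescribed agent would be correct with probability at least $\frac23(1-s/n)\ge0.66$.
\end{proof}

With full identities, pooling all observations cannot give a polynomial bound on the number of rounds. After $O(\log n)$ rounds every agent has been observed $\Omega(\log n)$ times. For constant noise, the pooled transcript can then reveal the sources and their opinion. A stronger bound must use the fact that these observations are held by different agents.

\subsection{Reducing to the influence of a few agents}\label{sec:reduce}

\begin{theorem}\label{thm:quiet}
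For every $\delta>0$ there is a constant $C$ with the following property. Consider $T$ rounds of parallel-$\pull(1)$ with full identities and $\delta$-uniform noise, where
\[
1\le T\le(n/s^2)^{1/27}(\ln n)^{-C}.
\]
Let two families of programs agree outside a set $A$ of $s+1$ agents. Then the two joint laws of the observations made by the agents of $A$ are at total variation distance $o(1)$ as $n\to\infty$, uniformly over all these choices.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ids} assuming Theorem~\ref{thm:quiet}]
One round of $\pull(k)$ is simulated by $k$ rounds of $\pull(1)$, so let $k=1$. Let $v$ be the prescribed agent. Fix the shared string and a source set $S\not\ni v$, and put $A=S\cup\{v\}$. Only the programs of the sources depend on $\eta$, even if $S$ is public. By Theorem~\ref{thm:quiet}, $v$ is correct with probability at most $1/2+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quiet}}\label{sec:proof}

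We replace each agent outside $A$ by a smoothed agent. Its sequence of messages has the same mean and almost the same covariance as before, but includes Gaussian noise. In the fully smoothed system, this noise masks the behavior of $A$.

The replacement proceeds one observation at a time. At each step, all later observations of agents outside $A$ are in smoothed form. The agent being modified then has so little influence that only two moments of its messages matter.

Constants below depend only on $\delta$, and $n$ is large. The notation $\tO$ hides a fixed power of $\ln n$, independent of $C$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\Sigma=\{0,\dots,d\}$, so that $d<1/\delta$, and let $D=dT$. Set
\[
\kappa=\frac1{\ln^2n},\quad
\alpha=\frac1{T^2\ln^4n},\quad
K=\lceil sT^9\ln^{10}n\rceil,\quad
\beta=\sqrt{\frac{DT^2}{\kappa\alpha n}},\quad
\lambda=\frac{KT}n.
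\]
Thus $\beta=\tO(T^{5/2}/\sqrt n)$ and $\lambda=\tO(sT^{10}/n)$. By taking $C$ large, we make $s\beta$ and $s\lambda$ smaller than any prescribed negative power of $\ln n$. We also have $T/n\le\beta^2$ and $T^2/n\le\alpha$.

\subsubsection{Hybrid systems}

We let agents display vectors $z\in\mathbb R^d$. Call $z$ \emph{safe} if all entries of $(1-\sum_yz_y,z_1,\dots,z_d)$ are at least $\delta/2$. Let $p_z$ be this distribution on $\Sigma$ if $z$ is safe, and the uniform distribution otherwise. An ordinary message $m$ is the safe vector $(P_{m,1},\dots,P_{m,d})$.

If the displays in round $t$ are $(x_{v,t})_v$, an observation has law
\[
\nu_t(v,y)=p_{x_{v,t}}(y)/n\qquad\text{on }\mathcal O=[n]\times\Sigma.
\]
The \emph{trajectory} $x_u\in\mathbb R^D$ of agent $u$ consists of the $T$ blocks $x_{u,t}$. Its program is a map $f_u:\mathcal O^T\to[0,1]^D$ whose block $t$ depends only on the first $t-1$ arguments.

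In each round $t$, draw $K$ independent \emph{public samples} from $\nu_t$, and let $\hat\nu_t$ be their empirical distribution. The agents of $A$ run their programs, using the first $s+1$ public samples as their respective observations.

For a function $g$ of one observation from each round after $\tau$, let $\E_\nu g$ and $\Cov_\nu g$ be its mean and covariance under $\nu_{\tau+1}\otimes\dots\otimes\nu_T$. Define $\E_{\hat\nu}g$ and $\Cov_{\hat\nu}g$ likewise. These are random quantities, since the measures are random. Changing one agent's trajectory moves each $\nu_t$ by at most $1/n$ in total variation. Hence, for $\phi$ with values in $[0,1]$,
\begin{equation}\label{eq:lip}
\text{changing one trajectory changes $\E_\nu\phi$ by at most $T/n$.}
\end{equation}

A \emph{hybrid} assigns to each agent $u\notin A$ a \emph{level} in $\{0,\dots,T\}$. An agent of level $\tau$ makes real observations $Y_{u,1},\dots,Y_{u,\tau}$ in the first $\tau$ rounds. Put
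\[
g_u=f_u(Y_{u,\le\tau},\cdot),\qquad \mu_u=\E_\nu g_u.
\]
Blocks $1,\dots,\tau+1$ of $g_u$ are constant, and $u$ displays them. The later blocks are called \emph{free}. On these, $u$ displays
\begin{equation}\label{eq:smooth}
x_u=\mu_u+\sqrt{1-\kappa}\,\zeta_u+\Lambda_u\gamma_u,
\end{equation}
where:
\begin{itemize}
\item $\zeta_u=g_u(\hat Y_u)-\E_{\hat\nu}g_u$, and $\hat Y_{u,t}$ is the public sample of round $t$ with an independent uniform index $j_{u,t}\in[K]$;
\item $\gamma_u$ is an independent standard Gaussian vector;
\item $\Lambda_u$ is the lower triangular Cholesky factor of $\kappa(\Cov_{\hat\nu}g_u+\alpha I)$, restricted to the free blocks.
\end{itemize}
Vectors to which we apply $\Lambda_u^{-1}$ are restricted to the free blocks.

Block $t$ of $\mu_u$ and of $\zeta_u$ depends only on rounds before $t$. So do the rows of $\Lambda_u$ and $\Lambda_u^{-1}$ in block $t$. A hybrid is therefore well defined, round by round. When all levels equal $T$, it is the real execution.

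\subsubsection{The public samples are accurate}

Call $g$ \emph{accurate} if $|\E_\nu g-\E_{\hat\nu}g|_\infty\le\alpha$ and $\|\Cov_\nu g-\Cov_{\hat\nu}g\|\le\alpha$.

\begin{lemma}\label{lem:acc}
Let the displays of each round be generated from the past by any randomized rule. Let $g:\mathcal O^{T-\tau}\to[0,1]^D$ be determined by the first $\tau$ rounds. Then $g$ is accurate with probability at least $1-n^{-20}$.
\end{lemma}

\begin{proof}
Let $\phi$ be a coordinate of $g$ or a product of two coordinates. Write $\E_{\hat\nu}\phi-\E_\nu\phi$ as a telescoping sum. Its term $t$ integrates $\phi$ against $\hat\nu$ before round $t$, against $\hat\nu_t-\nu_t$ in round $t$, and against $\nu$ after round $t$.

Integrating out the earlier rounds leaves a function $\phi_t(\omega;\mathbf v,\mathbf y)\in[0,1]$. Here $\omega$ is the observation of round $t$, and $\mathbf v,\mathbf y$ list the identities and symbols of the later observations. This function is determined before the samples of round $t$ are drawn. Identities are uniform under every $\nu_{t'}$, whatever the displays. So term $t$ is bounded in absolute value by
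\[
M_t=n^{-(T-t)}\sum_{\mathbf v}\ \max_{\mathbf y}\ \Big|\int\phi_t(\cdot\,;\mathbf v,\mathbf y)\,d(\hat\nu_t-\nu_t)\Big|.
\]
Condition on the past and on the displays of round $t$. Each maximum involves at most $|\Sigma|^T$ centered averages of $K$ independent bounded variables, so $M_t$ has mean $O(\sqrt{T/K})$. Changing one sample changes $M_t$ by at most $1/K$. By the bounded differences inequality, $M_t=O(\sqrt{(T+\ln n)/K})$ with probability at least $1-n^{-30}$.

A union bound over $t$ and $\phi$ shows that all first and second moments agree within $O(T\sqrt{(T+\ln n)/K})=o(\alpha/D)$. This implies both conditions.
\end{proof}

For $1\le\tau\le T$, a hybrid is \emph{in stage $\tau$} if all its levels are $\tau-1$ or $\tau$. Call a run in this stage \emph{accurate} if the functions
\[
f_v(Y_{v,<\tau},\cdot)\quad\text{and}\quad f_v(Y_{v,<\tau},\omega,\cdot)\qquad(v\notin A,\ \omega\in\mathcal O)
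\]
are all accurate. There are $O(n^2)$ of them, so a run is accurate with probability at least $1-n^{-17}$.

\subsubsection{Freezing a few agents}

We compare a hybrid $\PP$ with a system in which a set $B$ of agents is frozen. This is needed in two situations:
\begin{enumerate}
\item[(i)] all levels are $0$, and we take $\tau=0$ and $B=A$;
\item[(ii)] $\PP$ is in stage $\tau$, and $B=\{u\}$ for some $u\notin A$.
\end{enumerate}
In the \emph{frozen system} $\QQ$, the agents of $B$ display the ordinary message $0$ in all rounds after $\tau$. All other rules are unchanged. Let $a^0$ denote the resulting trajectories of $B$.

The \emph{record} $w$ consists of the public samples and, for each agent outside $A\cup B$, its real observations, indices and trajectory. In situation (ii) it also contains $Y_{u,<\tau}$. In that situation, the remaining randomness of $u$ is
\[
U=\big(Y_{u,\tau},(j_{u,t})_t,\gamma_u\big).
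\]
We draw all of $U$ in every system, whether or not it is used. In situation (i), $U$ is empty.

A record and trajectories $a$ for $B$ determine all displays. Write $\nu_t^a$ and $\mu_v(a)$ for the resulting measures and means, and put
\[
h(a)=\Big(\Lambda_v^{-1}\big(\mu_v(a)-\mu_v(a^0)\big)\Big)_{v\notin A\cup B},\qquad
\gamma=\Big(\Lambda_v^{-1}\big(x_v-\mu_v(a^0)-\sqrt{1-\kappa}\,\zeta_v\big)\Big)_{v\notin A\cup B}.
\]
The vector $\gamma$ is a function of $w$. Under $\QQ$ it lists the Gaussian variables used in \eqref{eq:smooth}. Let $\Pi(a)$ be the product of $\nu_t^a(Z)/\nu_t^{a^0}(Z)$ over all rounds $t>\tau$ and all public samples $Z$ of round $t$. Define
\begin{equation}\label{eq:ratio}
R(w,a)=\Pi(a)\exp\Big(\langle\gamma,h(a)\rangle-\tfrac12|h(a)|^2\Big).
\end{equation}

\begin{lemma}\label{lem:freeze}
Let $a=a(w,U)$ be the trajectories that the rules of $\PP$ prescribe for $B$. The law of $(w,U)$ under $\PP$ has density $R(w,a)$ with respect to its law under $\QQ$. Moreover, $\E_\QQ R^2\le2$, and the two laws are at distance $O(|B|\beta+\sqrt{|B|\lambda})$.
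\end{lemma}

\begin{proof}
Reveal the variables in time order. Real observations occur only up to round $\tau$, so their conditional laws agree in the two systems. The public samples contribute the factor $\Pi(a)$.

Given the past, a free block of an agent outside $A\cup B$ is Gaussian, with the same covariance in both systems. The corresponding block of $\gamma$ is standard Gaussian under $\QQ$, and under $\PP$ it is shifted by the corresponding block of $h(a)$. This shift is determined by the past. Multiplying the conditional density ratios gives \eqref{eq:ratio}.

The conditional second moment of the factor for a public sample is $1+O(|B|/n)$. That of a Gaussian factor is the exponential of its squared shift. By \eqref{eq:lip} and $\|\Lambda_v^{-1}\|\le(\kappa\alpha)^{-1/2}$, we always have $|h(a)|\le|B|\beta$. Since $R^2$ divided by the product of these conditional moments has mean one,
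\[
\E_\QQ R^2\le\exp\big(|B|^2\beta^2+O(|B|\lambda)\big).
\]
The exponent is $o(1)$, and both claims follow.
\end{proof}

\subsubsection{The total sensitivity is small}

Consider stage $\tau$ and an agent $u\notin A$. Let $J$ be a nonempty set of pairs $(t,y)$, with $1\le y\le d$ and with distinct rounds $t>\tau$. Define $\partial_{u,J}\mu_v$ like $\mu_v$, except that for each $(t,y)\in J$ the measure $\nu_t$ is replaced by the signed measure $(\mathbf 1_{(u,y)}-\mathbf 1_{(u,0)})/n$. Its coordinates are at most $(2/n)^{|J|}$ in absolute value. Put
\[
h_{u,J}=\big(\Lambda_v^{-1}\partial_{u,J}\mu_v\big)_{v\notin A\cup\{u\}},\qquad
\Phi_u=\sum_{|J|=1}|h_{u,J}|^2.
\]
Whatever the displays,
\begin{equation}\label{eq:hJ}
|h_{u,J}|\le\frac{\beta n}{T}\Big(\frac2n\Big)^{|J|},\qquad \Phi_u=O(\beta^2).
\end{equation}
The quantity $\Phi_u$ measures how strongly the other agents react to $u$. The next bound, unlike \eqref{eq:hJ}, does not deteriorate as $\alpha$ decreases.

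\begin{lemma}\label{lem:bessel}
In every hybrid in stage $\tau$, we have $\sum_{u\notin A}\E\,\Phi_u=O(T/\kappa)$.
\end{lemma}

\begin{proof}
By \eqref{eq:hJ}, inaccurate runs contribute $o(1)$. Fix an accurate run, an agent $v\notin A$ and a symbol $y\ge1$. On sequences $(\omega_t)_t$ of observations, define
\[
\psi_{u,t}=\frac{\mathbf 1\{\omega_t=(u,y)\}}{p_{x_{u,t}}(y)}-\frac{\mathbf 1\{\omega_t=(u,0)\}}{p_{x_{u,t}}(0)}.
\]
Under the product measure $\nu$, these functions have mean zero and second moment at most $4/(\delta n)$. They are orthogonal: different rounds are independent, and within a round the supports are disjoint. Also,
\[
\partial_{u,\{(t,y)\}}\mu_v=\E_\nu[(g_v-\mu_v)\psi_{u,t}].
\]
Bessel's inequality, applied to each coordinate of $\Lambda_v^{-1}(g_v-\mu_v)$, gives
\[
\sum_{u}\sum_{t>\tau}\big|\Lambda_v^{-1}\partial_{u,\{(t,y)\}}\mu_v\big|^2
\le\frac4{\delta n}\operatorname{tr}\big(\Lambda_v^{-1}(\Cov_\nu g_v)\Lambda_v^{-\top}\big)
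\le\frac{4D}{\delta n\kappa}.
\]
The last step uses $\Cov_\nu g_v\preceq\Cov_{\hat\nu}g_v+\alpha I$. Summing over $v$ and $y$ proves the lemma.
\end{proof}

\subsubsection{Replacing one observation}

\begin{lemma}\label{lem:step}
Let $\PP$ be a hybrid in stage $\tau$ in which $u$ has level $\tau-1$. Let $\PP'$ be obtained by raising that level to $\tau$. The laws of the public samples under $\PP$ and $\PP'$ are at distance at most
\[
O(\alpha)\,\E_\PP\Phi_u+\tO(\beta^3+\beta\lambda+\lambda^2).
\]
\end{lemma}

\begin{proof}
Freezing $B=\{u\}$ gives the same system $\QQ$ for both hybrids. Let $a(w,U)$ and $a'(w,U)$ be the trajectories of $u$ under the two rules. Put $b=a-a^0$ and $b'=a'-a^0$. Both vanish in rounds up to $\tau$.

Conditional expectations given $w$ are taken under $\QQ$. There $U$ has no effect on the record. So, given $w$, its components are independent, $Y_{u,\tau}$ has law $\nu_\tau$, the indices are uniform, and $\gamma_u$ is standard Gaussian. By Lemma~\ref{lem:freeze}, it suffices to bound $\E_\QQ|\Delta(w)|$, where
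\[
\Delta(w)=\E\big[R(w,a)-R(w,a')\mid w\big].
\]

\medskip\noindent\emph{Step 1: good records.}
Let $h_J$ and $\Phi^0$ be the values of $h_{u,J}$ and $\Phi_u$ computed with the frozen trajectory $a^0$. They are functions of $w$. There are at most $D^i$ sets $J$ of size $i$. Hence the upper bounds in \eqref{eq:hJ} sum to $O(\beta)$ over $|J|=1$, and to $O(\beta T/n)=O(\beta^3)$ over $|J|\ge2$.

The entries of $h_J$ in block $t$ depend only on earlier rounds. Under $\QQ$, the sum $\langle\gamma,h_J\rangle$ is therefore a martingale with conditionally Gaussian increments and total conditional variance $|h_J|^2$. Its $L^p$ norm is $O(\sqrt p\,\sup|h_J|)$. Minkowski's and Markov's inequalities with $p=\ln n$ show that, with probability at least $1-n^{-17}$,
\begin{equation}\label{eq:sums}
\sum_{|J|=1}|\langle\gamma,h_J\rangle|=\tO(\beta),\qquad
\sum_{|J|\ge2}|\langle\gamma,h_J\rangle|=\tO(\beta^3).
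\end{equation}

Let $N_u$ count the public samples after round $\tau$ that carry the identity $u$. In every system these identities are independent and uniform. So $\Pr(N_u\ge1)\le\lambda$ and $\Pr(N_u\ge2)\le\lambda^2$.

Call $w$ \emph{good} if the frozen run it describes is accurate, \eqref{eq:sums} holds, and $N_u\le1$. Since $\E_\QQ R^2\le2$, an event of $\QQ$-probability $\epsilon$ has probability at most $\sqrt{2\epsilon}$ in either hybrid. Records that are not good thus contribute $O(\lambda^2+n^{-8})$ to $\E_\QQ|\Delta|$. From now on $w$ is good.

\medskip\noindent\emph{Step 2: two moments match.}
Let $\bar\mu$ and $\bar V$ be the mean and covariance of $f_u(Y_{u,<\tau},\cdot)$ under the product of the measures $\nu_t^{a^0}$, $t\ge\tau$.

Replace, for the moment, $\mu_u$ by $\mu_u(a^0)$ in \eqref{eq:smooth}. The two noise terms there are centered. On the free blocks their total covariance is
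\[
(1-\kappa)\Cov_{\hat\nu}g_u+\kappa(\Cov_{\hat\nu}g_u+\alpha I)=\Cov_{\hat\nu}g_u+\kappa\alpha I.
\]
At level $\tau-1$, the trajectory thus has conditional mean $\bar\mu$. By accuracy, its conditional covariance is within $2\alpha$ of $\bar V$ in operator norm.

At level $\tau$, condition also on $Y_{u,\tau}=\omega$. The same statements hold with the moments of $f_u(Y_{u,<\tau},\omega,\cdot)$. Now average over $\omega\sim\nu_\tau$. By the law of total covariance, the mean is again $\bar\mu$, and the covariance is again within $2\alpha$ of $\bar V$.

By \eqref{eq:lip}, undoing the replacement changes each coordinate by at most $T/n$. It changes each second moment by $O(T/n)$. As $T^2/n\le\alpha$, we obtain
\begin{equation}\label{eq:match}
\big|\E[b-b'\mid w]\big|_\infty\le\frac{2T}n,\qquad
\big\|\E[bb^\top-b'b'^\top\mid w]\big\|=O(\alpha).
\end{equation}

\medskip\noindent\emph{Step 3: unsafe displays are negligible.}
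At either level, rewrite \eqref{eq:smooth} as
\[
x_u=g_u(\hat Y_u)+(\mu_u-\E_{\hat\nu}g_u)-(1-\sqrt{1-\kappa})\zeta_u+\Lambda_u\gamma_u.
\]
The first term is a sequence of ordinary messages. The next two together have coordinates at most $\alpha+T/n+\kappa=o(1)$. The coordinates of the last are Gaussian, with variance at most $2\kappa$. So, given $w$, the probability that some display of $u$ is unsafe is at most $2De^{-\Omega(1/\kappa)}=n^{-\omega(1)}$.

By Cauchy--Schwarz, this event contributes $n^{-\omega(1)}$ to the $\QQ$-expectation of $R$ over good records. The same is true for any polynomial of degree at most two in $b$ or $b'$ with bounded coefficients. It therefore suffices to approximate $R$ by such a polynomial on safe trajectories. We omit these negligible errors below.

\medskip\noindent\emph{Step 4: expansion of the density.}
For a safe trajectory $a$, we have $|b|_\infty\le1$, and $\nu_t^a$ is affine in block $t$ of $b$. Expanding the product measure gives
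\[
h(a)=\sum_Jh_J\prod_{(t,y)\in J}b_{t,y}.
\]
Let $H$ be the matrix with columns $h_J$, $|J|=1$, and let $\xi=H^\top\gamma$. Then $\operatorname{tr}H^\top H=\Phi^0$. By Step 1, $|\xi|_1=\tO(\beta)$ and $|Hb|=O(\beta)$, and the exponent in \eqref{eq:ratio} equals $\langle\xi,b\rangle-\frac12|Hb|^2+\tO(\beta^3)$.

If $N_u=0$, then $\Pi=1$ and
\[
R(w,a)=1+\langle\xi,b\rangle+\tfrac12\,b^\top(\xi\xi^\top-H^\top H)\,b+\tO(\beta^3).
\]
The coefficients depend only on $w$, and the same expansion holds for $a'$. By \eqref{eq:match} and $T/n\le\beta^2$,
\[
|\Delta(w)|\le O(\alpha)\big(|\xi|^2+\Phi^0\big)+\tO(\beta^3).
\]

If $N_u=1$, then $\Pi(a)$ is an affine function of one block of $b$, with bounded coefficients, and $R(w,a)=\Pi(a)+\tO(\beta)$. By \eqref{eq:match}, $|\Delta(w)|=\tO(\beta)$. This case has probability at most $\lambda$.

Martingale increments are orthogonal, so $\E_\QQ|\xi|^2=\E_\QQ\Phi^0$. Altogether,
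\[
\E_\QQ|\Delta|\le O(\alpha)\,\E_\QQ\Phi^0+\tO(\beta^3+\beta\lambda+\lambda^2).
\]

\medskip\noindent\emph{Step 5: returning to $\PP$.}
As $\Phi^0=O(\beta^2)$, Lemma~\ref{lem:freeze} gives $\E_\QQ\Phi^0\le\E_\PP\Phi^0+O(\beta^3+\beta^2\sqrt\lambda)$. Here $\beta^2\sqrt\lambda\le\beta^3+\beta\lambda$.

Finally, let $|J|=1$. By \eqref{eq:lip}, replacing $a^0$ by $a$ changes each coordinate of $\partial_{u,J}\mu_v$ by at most $2T/n^2$. It therefore changes $h_{u,J}$ by at most $2\beta/n$. With \eqref{eq:hJ}, this gives $|\Phi^0-\Phi_u|=O(\beta^2/n)=O(\beta^3)$, and the lemma follows.
\end{proof}

\subsubsection{Completing the proof}

Fix one of the two families of programs, and start with all levels equal to $0$. For $\tau=1,\dots,T$, raise the levels from $\tau-1$ to $\tau$ one agent at a time. When $r$ agents remain at level $\tau-1$, Lemma~\ref{lem:bessel} provides one of them with $\E\,\Phi_u=O(T/(\kappa r))$ in the current hybrid. Raise that one.

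The process ends with the real execution. By Lemma~\ref{lem:step} and $\sum_{r\le n}1/r=O(\ln n)$, the law of the public samples moves in total by at most
\[
O\Big(\frac{\alpha T^2\ln n}{\kappa}\Big)+nT\cdot\tO(\beta^3+\beta\lambda+\lambda^2)
=O\Big(\frac1{\ln n}\Big)+\tO\Big(\frac{T^{17/2}}{\sqrt n}+\frac{sT^{27/2}}{\sqrt n}+\frac{s^2T^{21}}n\Big).
\]
Since $s^2T^{27}/n\le(\ln n)^{-27C}$, this is $o(1)$ for large $C$.

By Lemma~\ref{lem:freeze} with $B=A$, the public samples of the level-$0$ hybrid are within $O(s\beta+\sqrt{s\lambda})=o(1)$ of those of its frozen system. The frozen system does not involve the programs of $A$, so it is the same for both families. The observations of $A$ are among the public samples, and Theorem~\ref{thm:quiet} follows. \qed

\section{The upper bound}

A single source changes the average message of its class $L$ times more than that of the population. The protocol gathers evidence about all classes at once. It then uses the whole population to amplify the evidence about each class in turn.

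Fix $m,m',y$ with $\rho=P_{m,y}-P_{m',y}>0$. Constants in this section depend only on $P$.

\subsection{Amplifying a bias}

The following is a version of the majority amplification in \cite{FHK,CGNPST}.

\begin{lemma}\label{lem:boost}
There is an $O(\log n)$-round procedure, in which each agent starts with a vote $\pm1$, with the following properties. If the average vote has absolute value at least $\epsilon\in[n^{-1/2},1/5]$, then all agents output its sign, except with probability $2e^{-2n\epsilon^2}+n^{-2}$. The probability that a given agent outputs $+1$ is nondecreasing in each initial vote.
\end{lemma}

\begin{proof}
Agents display $m$ for $+1$ and $m'$ for $-1$. An agent receiving $y'$ draws a random sign with mean $\mathbf 1\{y'=y\}-(P_{m,y}+P_{m',y})/2$. If the average vote is $z$, this sign has mean $\rho z/2$.

In one step, each agent replaces its vote by the majority of $g$ such signs, with $g$ odd. The expected new vote $\psi(z)$ satisfies $\psi(0)=0$, and $\psi'(z)$ is a positive multiple of $(1-\rho^2z^2/4)^{(g-1)/2}$. So $\psi$ is increasing and concave on $[0,1]$. Choose a constant $g$ with $\psi(1/5)\ge4/5$. Then $\psi(z)\ge4z$ on $[0,1/5]$.

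By symmetry, assume that the initial average is positive. Let $\epsilon_i=\min(2^i\epsilon,1/5)$. By Hoeffding's inequality, an average of at least $\epsilon_i$ becomes at least $\epsilon_{i+1}$ in one step, except with probability $e^{-2n\epsilon_i^2}$. After $\lceil\log_2n\rceil$ steps the average is at least $1/5$. A final majority of $O(\log n)$ signs then makes all outputs correct, except with probability $n^{-3}$. Summing the errors gives the stated bound. Every step is stochastically monotone in the votes.
\end{proof}

\subsection{Testing one class}

There are two listening phases, indexed by $i\in\{0,1\}$. In phase $i$, sources display $m$ if $\eta=i$, and are then called \emph{active}. All other agents display $m'$. Each agent collects $M\ge L$ observations in each phase. Let $X_{v,i,\ell}$ be the number of times agent $v$ observes $(\ell,y)$ in phase $i$.

\begin{lemma}\label{lem:test}
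Let $1\le j\le n_\ell$. There is an $O(\log n)$-round test, based on $(X_{v,i,\ell})_v$, in which all agents accept if class $\ell$ had at least $j$ active sources in phase $i$, and all reject if it had none. In either case the test fails with probability at most
\[
3\exp\big(-\Omega(\min\{n,\ j^2ML/n\})\big)+n^{-2}.
\]
Each agent's acceptance probability is nondecreasing in the counts.
\end{lemma}

\begin{proof}
Given $S$ and $\eta$, the counts are independent with law $\Bin(M,\pi)$, where $\pi\le2/L$. With no active source in the class, $\pi=\pi_0=n_\ell P_{m',y}/n$. With at least $j$, we have $\pi\ge\pi_1=\pi_0+\rho j/n$.

Let $F_r(\pi)=\Pr(\Bin(M,\pi)>r)$, so that $F_r'(\pi)=M\Pr(\Bin(M-1,\pi)=r)$. Consider the integers $r$ within distance $3\sqrt{M/L}$ of the interval $[(M-1)\pi_0,(M-1)\pi_1]$. There are at most $M\rho j/n+7\sqrt{M/L}$ of them. By Chebyshev's inequality, their derivatives $F_r'$ sum to at least $M/2$ throughout $[\pi_0,\pi_1]$. Hence one of them satisfies
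\[
F_r(\pi_1)-F_r(\pi_0)\ \ge\ G:=\tfrac1{16}\min\{1,\ \rho j\sqrt{ML}/n\}.
\]

Agent $v$ casts a random vote with mean $\mathbf 1\{X_{v,i,\ell}>r\}-(F_r(\pi_0)+F_r(\pi_1))/2$. The expected vote has the right sign and absolute value at least $G/2$. The average vote thus has the right sign and absolute value at least $G/4$, except with probability $e^{-nG^2/32}$. Applying Lemma~\ref{lem:boost} gives a total error of at most $3e^{-nG^2/32}+n^{-2}$. If $G/4<n^{-1/2}$, this bound holds trivially.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $C_1$ be a sufficiently large constant.

Suppose first that $L<100s^2$, so that $\frac nL\log(1+L/s^2)=\Theta(n/s^2)$. Ignore the labels, and apply Lemma~\ref{lem:test} with a single class, $j=s$ and $M=\lceil C_1n/s^2\rceil$. Each of the two tests fails with probability at most $0.01$. Agents adopt the opinion $i$ whose test accepts.

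Now let $L\ge100s^2$. Take $j=1$ and $M=L+\lceil C_1\frac nL\ln(L/s^2)\rceil$. Run the $2L$ tests one after another, with fresh randomness, using the same rule for the two tests of each class. Each fails with probability at most $p=s^2/(100L)$. With probability at least $1-s^2/L\ge0.99$, the sources have distinct labels. Condition on such an $S$ and on $\eta$.

Each agent adopts the opinion for which it accepted more tests. For a fixed agent, let $Q$ be its number of accepted tests in phase $\eta$ minus that in phase $1-\eta$. A class without a source contributes zero to $\E Q$, since its two tests have the same law. Hence $\E Q\ge s(1-2p)$.

The counts are coordinates of independent multinomial vectors. They are therefore negatively associated \cite{JP}: nondecreasing functions of disjoint sets of counts have nonpositive covariance. Given the counts, the tests are independent, and their acceptance probabilities are such functions. Each test has variance at most $p$, so $\operatorname{Var}Q\le2Lp=s^2/50$. By Chebyshev's inequality, $\Pr(Q\le0)\le0.021$.

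By Markov's inequality, at least $70\%$ of the agents are correct, except with probability $0.07$. One more use of Lemma~\ref{lem:boost} makes all of them correct. The total failure probability is below $0.1$.

In both cases the number of rounds is $2\lceil M/k\rceil+O(L\log n)$, which is within the claimed bound. \qed

\end{document}
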